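# LEARNING SINGULAR PHYLOGENIES FROM PATTERN PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mossel and Roch showed that Markov models on unknown trees can be learned efficiently when the mutation matrices are nonsingular, and that singular matrices can encode parity with noise. We show that, up to quasi-polynomial time, the whole difficulty of the singular case lies in estimating probabilities and none of it in finding a tree. For every fixed number of states, we give a quasi-polynomial algorithm that turns samples and approximate probabilities of leaf patterns into a tree model that is close in total variation. Nothing is assumed about the tree or the matrices. In particular, every phylogeny can be learned in quasi-polynomial time from conditional samples. We also answer a question of Mossel and Roch: from ordinary samples, learning is as hard as parity with noise as soon as the lower bound on the determinants tends to zero.

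*Key words and phrases.* Evolutionary trees, hidden Markov models, PAC learning, flattenings, conditional samples.

## 1. Introduction

A phylogeny is a tree whose leaves are present-day species. A character evolves along it according to one Markov matrix per edge, and only the pattern at the leaves is observed. A hidden Markov model (HMM) is the case of a caterpillar tree. The learning problem is to find a tree and matrices that reproduce the distribution of patterns.

With two states this can be done in polynomial time without further assumptions [9, 11]. With more states, Mossel and Roch [17] gave a polynomial-time algorithm when the determinants are bounded away from 0 and 1, building on Chang's identifiability theorem [8]. Later spectral methods also require rank conditions [3, 13]. Some restriction is necessary, since four states suffice to encode parity with noise [17].

Nonsingularity does two jobs in these algorithms. It makes all dependence visible on a few leaves, so that probabilities can be estimated. It also provides a distance between leaves, from which the tree is built. The parity example shows that the first job cannot in general be done without it. This leaves open whether the search through trees is a second, independent source of hardness.

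When the structure is known, estimating probabilities is the only obstacle. Kakade, Krishnamurthy, Mahajan and Zhang [14] introduced conditional queries for HMMs, and Liu and Moitra [16] showed that such queries suffice to learn every HMM in polynomial time. Both works are given the order of the variables. For an unknown tree, arbitrary matrices and more than two states, we know of no published subexponential algorithm, even with exact probabilities.

This paper shows that finding a tree is never a serious obstacle. Given any sufficiently accurate way of evaluating pattern probabilities, we construct a tree model in quasi-polynomial time.

Our starting point is that every edge of the tree yields a flattening of the distribution of small rank. This fact underlies algebraic phylogenetics [2, 12] and, under a gap assumption, recent work on the topology of quantum tree states [10]. Without a gap, exponentially many false splits may have small rank, and merging leaves greedily can destroy the tree structure. Algorithms for branch decompositions [18] do not apply, because the logarithm of the rank is not submodular [7]. When the rank is part of the input, the related problem of ordering the variables of an algebraic branching program is NP-hard [5].

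### 1.1. Definitions and results

Let $\mathcal T$ be a binary tree with leaf set $[n]$, and let $\mathcal C$ be a set of $k$ states. A Markov model on $\mathcal T$ consists of a root distribution and a stochastic matrix $P^e$ for each edge. We write $\pi$ for the distribution at the leaves. Throughout, $k$ is a constant. *Quasi-polynomial* means $\exp(\log^{O(1)}(n/\varepsilon\delta))$, where $\varepsilon$ is the error and $\delta$ the failure probability.

The following notion is the basis of distribution learning in the sense of Kearns et al. [15].

**DEFINITION 1.** An *$\eta$-evaluator* for $\pi$ is an oracle for a function $q:\mathcal C^n\to[0,\infty)$ with $\sum_x|q(x)-\pi(x)|\le\eta$.

The function $q$ need not have any tree structure, and we have no access to its marginals. Our main result is the following.

**THEOREM 1.** *For every $k$ there are a constant $c$ and an algorithm with the following property. Let $\pi$ be the leaf distribution of any $k$-state Markov model on any binary tree with $n$ leaves. The algorithm receives $\varepsilon,\delta\in(0,1/2)$, independent samples from $\pi$, and an $\eta$-evaluator with $\eta=\varepsilon\exp(-c\log^4n)$. It runs in time*

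$$(n/\varepsilon)^{O(\log^9 n)}\log(1/\delta).$$

*With probability at least $1-\delta$, it outputs a Markov model on a binary tree, with at most $(n/\varepsilon)^c$ states at each internal vertex, whose leaf distribution is within total variation distance $\varepsilon$ of $\pi$.*

Thus learning by trees is no harder than learning by any other kind of hypothesis.

**COROLLARY 1.** *A family of $k$-state phylogenies is PAC-learnable by tree models in quasi-polynomial time if and only if it is PAC-learnable with an evaluator in quasi-polynomial time.*

A *conditional query* [14, 16] specifies the states of leaves $1,\dots,i$ and receives a conditional sample of the others. (On a null event it receives a fixed answer.)

**COROLLARY 2.** *All $k$-state phylogenies can be learned by tree models in quasi-polynomial time from conditional queries, even if the numbering of the leaves is unrelated to the tree.*

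As an example with ordinary samples, the reduction handles long edges of arbitrary rank.

**COROLLARY 3.** *Consider the $k$-state phylogenies in which each edge has a positive probability vector $\nu^e$ with $|P^e_{ab}/\nu^e_b-1|\le1/14$ for all $a,b$. This family is PAC-learnable by tree models in quasi-polynomial time.*

The proof of Theorem 1 uses only that the splits of some binary tree have rank at most $k$. It therefore also covers Markov random fields with a bounded number of states on an unknown graph of bounded treewidth, with any set of variables hidden.

### 1.2. Inferring the topology

Singular models need not determine their topology. We can nevertheless extract the quartet information contained in the ranks.

For $S\subseteq[n]$, the *flattening* of a function $Q$ on $\mathcal C^n$ across $S$ is the matrix $(Q(x,z))$ with rows $x\in\mathcal C^S$ and columns $z\in\mathcal C^{S^c}$. Let $e_r(S)$ be the $\ell_1$ distance from $\pi$ to the real functions whose flattening across $S$ has rank at most $r$. By the Markov property, $e_k(S)=0$ for every split $S$ of $\mathcal T$.

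**THEOREM 2.** *With the inputs, running time and success probability of Theorem 1, one can list resolutions $ab|cd$ of quartets of leaves so that:*

1. *every resolution displayed by $\mathcal T$ is listed;*
2. *every listed resolution comes with a set $S$ that contains $a,b$, omits $c,d$, and has $e_k(S)\le\varepsilon$.*

*In particular, $\mathcal T$ is recovered exactly if $e_k(S)>\varepsilon$ for every nontrivial bipartition that is not a split of $\mathcal T$.*

### 1.3. Hardness of finding an evaluator

Mossel and Roch [17, Section 4] ask whether polynomial-time learning on general trees remains possible with determinants $\Omega(n^{-c})$ or $\Omega(\log^{-c}n)$, as it does for HMMs. Under their noisy parity assumption, the answer is no.

**THEOREM 3.** *Let $\beta(n)>0$ be polynomial-time computable and tend to zero. Suppose that four-state models with uniform vertex marginals and $\beta(n)<|\det P^e|<1/2$ can be PAC-learned with an evaluator in polynomial time, even given the tree. Then parity with any constant noise rate $\alpha<1/2$ can be learned in polynomial time.*

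The algorithm is outlined in Section 2 and analyzed in Section 3. The corollaries and Theorem 3 are proved in the Appendix.

## 2. Overview of the algorithm

### 2.1. Thin sets

Let $L_S$ be the space of real functions on $\mathcal C^S$. We write $\|\cdot\|$ for the $\ell_1$ norm and for the induced operator norm, and $|\cdot|$ for the Euclidean norm. A linear map on $L_S$ acts on $L_{[n]}=L_S\otimes L_{S^c}$ column by column, with the same norm. The letter $C$ denotes constants depending only on $k$ and on parameters that are themselves bounded in terms of $k$.

**DEFINITION 2.** A set $S$ is *$(r,\xi)$-thin* if $e_r(S)\le\xi$.

Complements of thin sets are thin. Root $\mathcal T$ in the middle of an edge. A *clade* is the set of leaves below a vertex. Clades are $(k,0)$-thin.

We will use barycentric spanners [4]. Every finite family of vectors spanning a space of dimension at most $r$ has at most $r$ members that express all the others with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximum volume will do.

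We apply this after dividing each vector by its error. Suppose that the vectors $v_t$ span a space of dimension at most $r$, and that $\|u_t-v_t\|\le w_t$ with $w_t>0$. A spanner of the vectors $v_t/w_t$ gives indices $t_a$ such that

$$v_t=\sum_a\alpha_{ta}v_{t_a},\qquad|\alpha_{ta}|\le \frac{w_t}{w_{t_a}},\qquad\Big\|v_t-\sum_a\alpha_{ta}u_{t_a}\Big\|\le rw_t.\tag{1}$$

### 2.2. Covers and scaffolds

Put $K=k^4$, and let $s=s(k)$ be the constant of Lemma 6 below.

**DEFINITION 3.** A *$\xi$-scaffold* on $B\subseteq[n]$ is a rooted tree of depth at most $\log_2n$ whose nodes are nonempty $(K,\xi)$-thin sets. Its root is $B$ and its terminal nodes are singletons. Every other node is the disjoint union of at most $s$ children.

Our goal is a scaffold on $[n]$. We maintain a cover of $[n]$ by possibly overlapping *blocks*, each with a scaffold. Blocks need not resemble clades. What matters is that a scaffold lets us search through the thin subsets of its block, so that earlier mistakes can be taken apart.

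There are three subroutines.

- FEATURES tests whether a set is thin and, if so, summarizes its states by a bounded number of functions.
- UNTANGLE turns a few overlapping scaffolds into a few disjoint ones.
- SEARCH finds thin subsets with prescribed cardinalities by dynamic programming over disjoint scaffolds. The idea of using one decomposition to search for a better one is familiar from treewidth algorithms [6].

Let $M=\lceil C_0\log^2n\rceil$, where $C_0$ is a large constant.

> **Algorithm TREERECON**
>
> 1. Start with the $n$ singletons as blocks.
> 2. While there are more than $M$ blocks:
>    - (a) Run UNTANGLE on every collection of $M$ blocks.
>    - (b) Cover $[n]$ greedily by new blocks. At each step, run SEARCH on every collection and take the thin set found that contains the most uncovered leaves.
>    - (c) Build a scaffold on each new block from the top down. Split each set into at most $s$ thin sets of at most half its size, using SEARCH on the collection from which the block came.
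>    - (d) Discard the old blocks.
> 3. Run UNTANGLE on the remaining blocks and build a scaffold on $[n]$ as in 2(c).
> 4. Use FEATURES to define hidden states on this scaffold, and estimate the transition matrices.

Two things must be proved. First, the number of blocks halves in each round, however poorly they match the true tree. Second, errors grow slowly, although the analysis modifies a set in up to $n$ places at once and each modification costs a constant factor. Lemma 4 replaces the resulting exponential loss by a polynomial one.

## 3. Error analysis

Theorems 1 and 2 will follow from the next statement.

**THEOREM 4.** *Let $0<\xi<1$. Given samples and an $\eta$-evaluator with $\eta\le\xi\exp(-C\log^4n)$, one can compute a $\xi$-scaffold on $[n]$ with at most $2n$ nodes, with probability at least $1-\delta$, in time $(n/\eta)^{O(\log^6n)}\log(1/\delta)$.*

### 3.1. Approximate rank arguments

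It is essential that every bound in this subsection is linear in the error. The exact case of the first lemma is an inequality of Cadney, Huber, Linden and Winter [7].

**LEMMA 1 (Intersections).** $e_{rr'}(S\cap S')\le(r'+1)\big(e_r(S)+e_{r'}(S')\big)$.

PROOF. Let $Q$ and $Q'$ attain $e_r(S)$ and $e_{r'}(S')$. Let $u_t,v_t\in L_{S'}$ be the columns of their respective flattenings across $S'$. Apply (1) with $w_t=\|u_t-v_t\|+\gamma$, and let $Q''$ have columns $\sum_a\alpha_{ta}u_{t_a}$. Then $\|Q''-Q'\|\le r'\|Q-Q'\|+r'k^n\gamma$.

View each $u_{t_a}$ as a matrix with rows indexed by $\mathcal C^{S\cap S'}$. It is a submatrix of the flattening of $Q$ across $S$, so it has rank at most $r$. All columns of the flattening of $Q''$ across $S\cap S'$ lie in the sum of the column spaces of these at most $r'$ matrices. Let $\gamma\to0$. □

Consequently, a Boolean combination of boundedly many $(r,\xi)$-thin sets is $(C,C\xi)$-thin.

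*Compression.* By Auerbach's lemma, for every subspace $V\subseteq L_S$ of dimension at most $d$ there are maps $\Phi:L_S\to\mathbb R^d$ and $U:\mathbb R^d\to V$ with $\|\Phi\|\le d$, $\|U\|\le1$ and $U\Phi=\mathrm{id}$ on $V$. If $S$ is $(d,\xi)$-thin, a suitable $V$ gives $\|U\Phi\pi-\pi\|\le(d+1)\xi$.

Suppose that $[n]$ is partitioned into boundedly many $(d,\xi)$-thin parts, possibly empty, with such maps $\Phi_i,U_i$. The *core* $\tau=(\bigotimes\Phi_i)\pi$ is a tensor of bounded size with one factor for each part. Telescoping gives $\|(\bigotimes U_i)\tau-\pi\|\le C\xi$.

For a union $A$ of parts, let $\sigma_j(A)$ be the $j$th singular value of the corresponding flattening of $\tau$. Maps acting on single factors do not increase ranks. Hence

$$\sigma_{r+1}(A)\le Ce_r(A),\qquad e_r(A)\le C\big(\sigma_{r+1}(A)+\xi\big).\tag{2}$$

*Deleting factors.* The next lemma is in the spirit of rank concentration for algebraic circuits [1].

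**LEMMA 2 (Deletion).** *There is $\kappa=\kappa(d,p)$ with the following property. For every subspace $V\subseteq(\mathbb R^d)^{\otimes p}$ of dimension $r\ge1$, one can contract all but at most $r-1$ of the factors with unit vectors so that the resulting map $\ell$ satisfies $|v|\le\kappa|\ell v|$ on $V$.*

PROOF. Regard a basis of $V$ as multilinear forms $f_1,\dots,f_r$ in vector variables $y_1,\dots,y_p$. For $I\subseteq[p]$, let $F_I$ be the field of rational functions in the $y_i$ with $i\notin I$, and put

$$N_I=\Big\{c\in F_I^r:\ \sum_ac_af_a=0\Big\}.$$

Then $\dim N_\emptyset=r-1$.

Suppose that $N_I\ne0$. The $f_a$ are independent over $\mathbb R$, so the reduced echelon basis of $N_I$ has a nonconstant entry. This entry depends on some $y_i$ with $i\notin I$. The reduced echelon basis of $N_{I\cup\{i\}}$ lies in $N_I$ and does not involve $y_i$. By uniqueness of reduced echelon bases, $\dim N_{I\cup\{i\}}<\dim N_I$.

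Hence $N_I=0$ for some $I$ of size at most $r-1$. The matrix of coefficients of the $f_a$, as polynomials in $(y_i)_{i\in I}$, then has a nonzero $r\times r$ minor. Generic values of the other variables give a contraction that is injective on $V$.

The same contraction works with a uniform constant on a neighborhood of $V$. Compactness of the Grassmannians gives $\kappa$. □

**LEMMA 3 (Subtraction).** *There is a constant $C_1\ge1$ with the following property. Let $B$ be $(K,\xi)$-thin and let $X_1,\dots,X_K$ be disjoint $(r,\xi)$-thin sets, where $r\le K$. Then some $X_i\setminus B$ is $(r,C_1\xi)$-thin.*

PROOF. Form the core $\tau$ for the partition consisting of the sets $X_i\cap B$, the sets $X_i\setminus B$, the rest of $B$, and the rest of $B^c$. By (2), $\tau$ is within $C\xi$ of a tensor $\tau'$ of rank at most $K$ across $B$. Let $V$ be its column space. If $V=0$, the claim follows from (2).

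Otherwise Lemma 2 retains at most $K-1$ factors, so it contracts some factor $X_i\cap B$. Let $\ell$ be this single contraction. The other contractions do not increase norms, so $|v|\le\kappa|\ell v|$ on $V$. Therefore $\tau'=\Gamma\ell\tau'$ for a map $\Gamma$ of bounded norm from the factors in $B\setminus X_i$ to the factors in $B$.

Choose $\tau''$ within $C\xi$ of $\tau$ and of rank at most $r$ across $X_i$. Then $\Gamma\ell\tau''$ is within $C\xi$ of $\tau$. The tensor $\ell\tau''$ has rank at most $r$ between $X_i\setminus B$ and the other factors, and $\Gamma$ acts only on the latter. Now apply (2). □

**LEMMA 4 (Local to global).** *Let $r\le K$ and $A,D_1,\dots,D_m\subseteq[n]$. For $J\subseteq[m]$, put $A_J=A\,\triangle\bigcup_{j\in J}D_j$. If $A_J$ is $(r,\xi)$-thin whenever $|J|\le2r$, then every $A_J$ is $(r,m^C\xi)$-thin.*

PROOF. Let $f(t)=\max_{|J|\le t}e_r(A_J)$. It suffices to prove $f(2t)\le Cf(t)$ when $t$ is a positive multiple of $2r$.

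Divide a set $J$ of size at most $2t$ into $4r$ groups $J_a$ of size at most $t/(2r)$. The sets $A$ and $A_{J_a}$ generate a partition into boundedly many $(C,Cf(t))$-thin parts, and $A_J$ is a union of parts. Form the core and put $\sigma=\sigma_{r+1}(A_J)$. By (2), it suffices to show that $\sigma\le Cf(t)$. We may assume that $\sigma>0$.

Apply Lemma 2 to the span of the top $r+1$ left singular vectors. The contracted matrix has $(r+1)$st singular value at least $\sigma/\kappa$. Do the same with its right singular vectors. At most $2r$ parts remain, and the $(r+1)$st singular value is at least $\sigma/\kappa^2$.

For each remaining part that lies in $\bigcup_{j\in J}D_j$, choose a group $J_a$ for which it lies in $\bigcup_{j\in J_a}D_j$. Let $J'$ be the union of the chosen groups. Then $|J'|\le t$, and $A_{J'}$ agrees with $A_J$ on all remaining parts.

Our final matrix is therefore also a contraction of the flattening across $A_{J'}$. Contraction with unit vectors does not increase singular values, so $\sigma\le\kappa^2\sigma_{r+1}(A_{J'})\le Cf(t)$. □

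### 3.2. Existence of splits and covers

This subsection uses the true tree to show that the objects sought by the algorithm exist. A *segment* is a clade, or a clade with one subclade removed. Segments are $(k^2,0)$-thin by Lemma 1.

**LEMMA 5 (Segments).**

1. *A clade with $t\ge1$ disjoint subclades removed is a disjoint union of at most $2t-1$ segments.*
2. *If $|Z|\ge2$, every segment is a disjoint union of at most five segments, each containing at most half of $Z$.*

PROOF. In (1), the case $t=1$ is trivial. For $t\ge2$, let $G$ be the smallest clade containing the removed ones. The part outside $G$ is a segment, and induction applies to the two children of $G$.

For (2), a segment is a union of clades hanging from a path, and consecutive runs of these clades are segments. Choose one of the clades, $F$, so that the runs before and after it each contain at most half of $Z$. If $F$ contains more than half, take a minimal subclade $G$ that does. Split $F$ into $F\setminus G$ and the two children of $G$. □

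Let $B$ be $(K,\xi)$-thin. Say that $B$ *touches* a set $R$ if there are an integer $0\le a<2k^2$ and a $(k^2,C_1^a\xi)$-thin set $X\subseteq R$ such that $X\setminus B$ is not $(k^2,C_1^{a+1}\xi)$-thin. Subsets of untouched sets are untouched. We need two further properties.

**(T1)** Among pairwise disjoint sets, $B$ touches fewer than $2k^2K$. This is Lemma 3, applied for each $a$.

**(T2)** Let $R$ be a segment, and let $W$ be a union of at most $n$ sets that are $(K,\xi)$-thin and do not touch $R$. Then $R\setminus W$ and $R\cap W$ are $(K,n^C\xi)$-thin.

To see (T2), subtract any $2k^2$ or fewer of the sets from $R$, one at a time. The result is $(k^2,C\xi)$-thin. By Lemma 4, $R\setminus W$ is $(k^2,n^C\xi)$-thin. Lemma 1 then applies to $R\cap W=R\cap(R\setminus W)^c$.

**LEMMA 6 (Splitting).** *There is $s=s(k)$ such that every $(K,\xi)$-thin set $Z$ with $|Z|\ge2$ is a disjoint union of at most $s$ sets that are $(K,C\xi)$-thin and have size at most $|Z|/2$.*

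PROOF. Let $B=Z^c$. As long as possible, choose a minimal clade whose not yet removed part is touched by $B$, and remove that part. By (T1), this stops after boundedly many steps.

By minimality, each removed part is a single leaf or the union of two untouched sets, one below each child of the chosen clade. What remains at the end is also untouched. Each of these untouched sets is a clade with boundedly many subclades removed.

By Lemma 5, $[n]$ can thus be partitioned into boundedly many singletons and untouched segments, each containing at most half of $Z$. For an untouched segment $R$, the set $R\cap Z=R\setminus B$ is $(k^2,C_1\xi)$-thin. □

The next lemma guarantees progress. Note that the rank bound $K$ does not increase.

**LEMMA 7 (Smaller cover).** *Let $B_1,\dots,B_m$ be $(K,\xi)$-thin sets covering $[n]$, with $M<m\le n$. Then $[n]$ can be covered by at most $Cm\log n/M$ sets, each of which is $(K,n^C\xi)$-thin and contained in the union of $M$ of the $B_j$.*

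PROOF. Starting from $[n]$, split each segment into at most five segments of at most half its size, until singletons are reached. This gives a hierarchy of depth at most $\log_2n$.

Let $w(R)$ be the number of blocks touching $R$. Applying (T1) at each depth gives $\sum_Rw(R)\le Cm\log n$. Call $R$ *heavy* if $w(R)>M$, and *light* otherwise. Let $\mathcal R$ consist of the root and the children of heavy segments, so that $|\mathcal R|\le Cm\log n/M$.

For $R\in\mathcal R$, let $J(R)$ be the collection of blocks that touch the parent of $R$ but not $R$. For the root, take all blocks that do not touch it. Then

$$\sum_{R\in\mathcal R}|J(R)|\le m+5\sum_Rw(R)\le Cm\log n.$$

For each $R\in\mathcal R$, put the following sets in the new cover.

- Divide $J(R)$ into $\lceil|J(R)|/M\rceil$ groups of at most $M$ blocks, and take the intersection of $R$ with the union of each group.
- If $R$ is light, take $R$ minus all blocks that do not touch it. This set lies in the union of the at most $M$ blocks that do.
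- If $R$ is a heavy singleton, take $R$.

These sets are thin by (T2), and their number is as claimed.

To see that they cover a leaf $i$, follow the hierarchy towards $i$ until the first light segment $R$. If there is none, $\{i\}$ is in the cover. Otherwise either $i$ lies in the second kind of set for $R$, or it lies in a block that does not touch $R$. Such a block belongs to $J(R')$, where $R'$ is the first segment on the path that it does not touch. Then $i$ lies in a set of the first kind for $R'$. □

### 3.3. The subroutines

We round $q$ down to multiples of $\eta k^{-n}$, which at most doubles $\eta$. All tolerances passed to the subroutines will lie in $[\eta,1]$. Each randomized step can be made to fail with probability at most $\delta'$, at the cost of a factor $O(\log(1/\delta'))$ in time. We describe the behavior when no step fails.

*Features.* For a statistic $h:\mathcal C^S\to[N]$, let $\Sigma_h:L_S\to\mathbb R^N$ be the pushforward. Let $R_h$ be the stochastic map that sends a value $c$ to the law of $X_S$ given $h(X_S)=c$ under $\pi$, chosen arbitrarily for null values. Then $\mathsf E_h=R_h\Sigma_h$ resamples $X_S$ given its statistic. Put

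$$\mathrm{loss}(h)=\|\mathsf E_h\pi-\pi\|.$$

Spanners of sampled conditional distributions, which appear in the next proof, are also central in [16].

**LEMMA 8 (FEATURES).** *Fix $d$. Given $S$ and $\xi$, there is a procedure running in time $\mathrm{poly}(n/\eta)$ that either rejects or returns both of the following:*

1. *a statistic $h$ with $(C/\xi)^d$ or fewer values and $\mathrm{loss}(h)\le C\xi$;*
2. *a function $\phi:\mathcal C^S\to[-1,1]^d$ such that the map $\Phi u=\sum_xu(x)\phi(x)$ satisfies $\|U\Phi\pi-\pi\|\le C\xi$ for some $U:\mathbb R^d\to L_S$ with $\|U\|\le C$.*

*It does not reject if $S$ is $(d,\xi)$-thin. If it does not reject, $S$ is $(d,C\xi)$-thin.*

PROOF. *Step 1: testing a statistic.* Let $\nu$ be the law of two samples $(x,z),(x',z')$ from $\pi$ that are independent given a common value of $h$. Let $\nu^*$ be its image under the exchange of $x$ and $x'$. Then

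$$\mathrm{loss}(h)\le\|\nu-\nu^*\|\le4\,\mathrm{loss}(h).\tag{3}$$

The first inequality holds because the first sample has law $\pi$ under $\nu$ and law $\mathsf E_h\pi$ under $\nu^*$. For the second, replacing $\pi$ by $\mathsf E_h\pi$ changes $\nu$ by at most $2\,\mathrm{loss}(h)$ and makes it invariant under the exchange.

On each level set of $h$, the measure $\nu$ is obtained from $\pi$ by the map $\mu\mapsto\mu\otimes\mu/\|\mu\|$, which is 3-Lipschitz. Applying this map to $q$ gives a measure $\nu_q$ with $\|\nu_q-\nu\|\le3\eta$. Moreover $\|\nu_q-\nu_q^*\|=2\int F\,d\nu_q$, where

$$F=\Big(1-\frac{q(x',z)\,q(x,z')}{q(x,z)\,q(x',z')}\Big)_+\in[0,1],$$

and $F=1$ if the denominator vanishes. Hence $2\mathbb E_\nu F$ is within $12\eta$ of $\|\nu-\nu^*\|$.

To sample from $\nu$, draw one pattern and wait for another with the same statistic. The wait exceeds $N/\xi$ with probability $O(\xi)$. We can therefore estimate the middle term of (3) to within $C\xi$ in polynomial time.

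*Step 2: candidate statistics.* Draw $\lceil d/\xi\rceil$ samples of $X_{S^c}$. Take any $d$ of them, $z_1,\dots,z_d$, with repetitions allowed, and any powers of two $\lambda_1,\dots,\lambda_d\in[1,4k^n/\eta]$. Put $\bar q(x)=\sum_a\lambda_aq(x,z_a)$. Let $h(x)$ be the vector $(\lambda_aq(x,z_a)/\bar q(x))_a$, rounded down to multiples of $\xi$, with one extra value for $\bar q(x)=0$.

This gives polynomially many candidates. We claim that if $S$ is $(d,\xi)$-thin, then with probability at least $1/2$ one of them has loss at most $C\xi$.

Let $Q$ attain $e_d(S)$. For $\pi(z)>0$, put

$$p_z=\frac{\pi(\cdot,z)}{\pi(z)},\qquad v_z=\frac{Q(\cdot,z)}{\pi(z)},\qquad u_z=\frac{q(\cdot,z)}{\|q(\cdot,z)\|},\qquad w_z=\|u_z-v_z\|+\xi,$$

where $0/0=0$. Averaging over $z\sim\pi$ gives $\mathbb E\|p_z-v_z\|\le\xi$ and $\mathbb E\|p_z-u_z\|\le2\eta$, so $\mathbb Ew_z\le4\xi$.

Among the sampled vectors $v_z/w_z$, choose a basis of maximum volume, breaking ties in a fixed order. Call the corresponding points $z_a$, repeating some if there are fewer than $d$. Now add a fresh sample $z$. Of all the samples, at most $d$ have the property that their removal changes the chosen basis. By exchangeability, the fresh one has this property with probability at most $\xi$. If it does not, then (1) holds for it.

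Consider the candidate with $1\le\lambda_a\|q(\cdot,z_a)\|\le2$ for all nonzero columns. Let $\mathsf E'$ redistribute mass within each level set of $h$ in proportion to $\bar q$, and uniformly on the extra level set. The rounding gives $\|(\mathsf E'-I)u_{z_a}\|\le\xi\|\bar q\|\le2d\xi$, and hence $\|(\mathsf E'-I)v_{z_a}\|\le2dw_{z_a}$. When (1) holds for $z$, it follows that

$$\|(\mathsf E'-I)p_z\|\le2d^2w_z+2\|p_z-v_z\|.$$

Otherwise the left side is at most 2. Thus $\|\mathsf E'\pi-\pi\|$ has expectation at most $C\xi$.

Finally, $\|\mathsf E_h\pi-\mathsf E'\pi\|$ equals the distance between the $S$-marginals of $\pi$ and $\mathsf E'\pi$. So $\mathrm{loss}(h)\le2\|\mathsf E'\pi-\pi\|$, and Markov's inequality proves the claim. We repeat the sampling, test all candidates by Step 1, and reject if none passes.

*Step 3: linear features.* Find in the same way a statistic $h'$ for $S^c$. Let $G$ be the joint probability matrix of $(h,h')$, so that $\|\pi-(R_h\otimes R_{h'})G\|\le C\xi$. Compute an empirical estimate $\hat G$ within $\xi$ of $G$ in entrywise $\ell_1$ norm.

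For every span $V$ of $d$ columns of $\hat G$, minimize the entrywise norm of $\Pi\hat G-\hat G$ over matrices $\Pi$ with range in $V$ and operator norm at most $d$. This is a linear program. If $S$ is $(d,\xi)$-thin, then $\hat G$ is within $2\xi$ of rank $d$. By (1) and Auerbach's lemma, some optimum is then at most $C\xi$. Reject if there is no such optimum.

A spanner of the columns of $\Pi$ gives $\Pi=U_0\Phi_0$, where $\|U_0\|\le d$ and $\Phi_0$ has $d$ rows with entries in $[-1,1]$. Take $\Phi=\Phi_0\Sigma_h$ and $U=R_hU_0$. Since $U\Phi(R_h\otimes R_{h'})G=(R_h\Pi\otimes R_{h'})G$, conclusion 2 follows. It implies the last assertion. □

*Overlapping blocks.* We never make the whole cover disjoint, only $M$ blocks at a time.

**LEMMA 9 (UNTANGLE).** *Given $\xi$-scaffolds on at most $M$ blocks, one can partition their union into $O(M^2\log^2n)$ sets, each with a $C^M\xi$-scaffold, in time $\mathrm{poly}(n/\eta)$.*

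PROOF. In the scaffold of the $j$th block $B_j$, replace each node $X$ by $X\setminus(B_1\cup\dots\cup B_{j-1})$. Nodes at a given depth are disjoint. Applying Lemma 3 once for each subtracted block shows that all but $KM$ of them become $(K,C_1^M\xi)$-thin.

Run FEATURES on each node with rank $K$ and this tolerance. Delete the rejected nodes, their ancestors and the empty nodes. This deletes $O(M\log^2n)$ nonempty nodes per block, and no nonempty terminal node. What remains is the required collection of scaffolds. □

*Searching through thin subsets.* Fix two marked sets $Z,Z'\subseteq[n]$. A *coloring* of $Y$ is a tuple $(A_1,\dots,A_s)$ of disjoint, possibly empty subsets of $Y$. Its *census* consists of the numbers $|A_c|$, $|A_c\cap Z|$ and $|A_c\cap Z'|$. Let $\Lambda=\exp(C\log^2n)$, with $C$ sufficiently large.

**LEMMA 10 (SEARCH).** *Let $r\le K$, and suppose that $Y$ is partitioned into $t$ sets with given $\xi$-scaffolds. In time $(n/\eta)^{O(t)}$ one can list colorings of $Y$ such that:*

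1. *all classes of the listed colorings are $(r,\Lambda\xi)$-thin;*
2. *every coloring with $(r,\xi)$-thin classes has the same census as a listed one.*

PROOF. *The procedure.* Let $H\le\log_2n$ be the largest depth. At stage $j=0,\dots,H$ we treat the nodes of depth $H-j$ and store some colorings of each. Put $\xi_j=n^{C_2j}\xi$ for a large constant $C_2$, and let $d=K^{s+1}$.

At a terminal node, all colorings are candidates. At any other node $B$, a candidate combines one stored coloring from each child.

For a candidate $(S_1,\dots,S_s)$, let $S_0=B\setminus\bigcup_cS_c$. Run FEATURES on $S_0,\dots,S_s$ with rank $d$ and tolerance $C\xi_j$, and discard the candidate if there is a rejection. Let $\Phi_c,U_c$ be the resulting maps. Let $\Phi_*,U_*$ be those for $B^c$, computed once for the node $B$.

The entries of the tensor

$$\tau=(\Phi_0\otimes\dots\otimes\Phi_s\otimes\Phi_*)\pi$$

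are expectations of functions bounded by 1. Estimate them to within $\xi_j$ and round to multiples of $\xi_j$. The result, together with the census, is the *signature* of the candidate. There are $(n/\eta)^{O(1)}$ signatures, and we store one candidate for each that occurs.

At the end, form all combinations of colorings stored at the $t$ roots. List those whose classes pass FEATURES with rank $r$ and tolerance $\xi_{H+1}$. This gives the running time and property 1.

*One exchange.* Suppose that the candidates $(S_c)$ and $(S'_c)$ at $B$ have the same signature, and mark with primes the objects belonging to the second. The map $\Gamma=\bigotimes_{c=0}^sU'_c\Phi_c$ from $L_B$ to itself has bounded norm. Up to errors $C\xi_j$,

$$\Gamma\pi\approx\Gamma U_*\Phi_*\pi=\Big(\bigotimes_cU'_c\otimes U_*\Big)\tau\approx\Big(\bigotimes_cU'_c\otimes U_*\Big)\tau'\approx\pi.$$

Let $A$ be a set with $A\cap B=S_c$, and put $A'=(A\setminus B)\cup S'_c$. The map $\Gamma$ sends functions of rank at most $r$ across $A$ to functions of rank at most $r$ across $A'$. Therefore

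$$e_r(A')\le C\big(e_r(A)+\xi_j\big).\tag{4}$$

*All exchanges.* Start with a coloring whose classes are $(r,\xi)$-thin. We show by induction that before stage $j$ there is a coloring with the same census and $(r,\xi_j)$-thin classes, whose restrictions to the nodes of stage $j-1$ are stored.

Its restriction to a node $B$ of stage $j$ is then a candidate. By Lemma 1, this candidate is not discarded. Replace it by the stored candidate with the same signature, and do so at all nodes of the stage. The census is unchanged.

These nodes are disjoint. By (4), any $2r$ or fewer of the replacements leave each class $(r,C\xi_j)$-thin. Apply Lemma 4 to each class, with one set $S_c\triangle S'_c$ for each node. After all replacements, the classes are $(r,\xi_{j+1})$-thin. This completes the induction and proves property 2. □

### 3.4. Bounding error propagation

PROOF OF THEOREM 4. Suppose that a round of TREERECON starts with $m>M$ blocks having $\zeta$-scaffolds. By Lemma 9, each union of $M$ blocks is partitioned into $t=O(\log^6n)$ sets with $\Lambda\zeta$-scaffolds.

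By Lemma 7, there is a cover by $m'\le Cm\log n/M$ sets that are $(K,\Lambda\zeta)$-thin and lie in such unions. At each greedy step, one of them contains at least a fraction $1/m'$ of the uncovered leaves. Mark the uncovered leaves. Then SEARCH finds a $(K,\Lambda^2\zeta)$-thin set containing at least as many. The new cover has at most $m'(1+\ln n)$ blocks, which is at most $m/2$ if $C_0$ is large.

Now let $Z$ be a $(K,\zeta')$-thin subset of one of these unions, with $|Z|\ge2$ and $\zeta'\ge\Lambda\zeta$. When $Z$ is marked, the census of a coloring determines whether it partitions $Z$ into sets of at most half its size. By Lemmas 6 and 10, SEARCH finds such a partition into $(K,C\Lambda\zeta')$-thin sets.

After at most $\log_2n$ levels of splitting, each new block has a scaffold with at most $2n$ nodes and tolerance $\zeta\exp(O(\log^3n))$. Step 3 is the same, since $[n]$ is $(1,0)$-thin.

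There are $O(\log n)$ rounds, so the tolerance grows in total by a factor $\exp(O(\log^4n))$. We start it at $\xi$ divided by this factor. There are $n^{O(M)}$ calls to SEARCH, each costing $(n/\eta)^{O(\log^6n)}$. A union bound over the randomized steps completes the proof. □

*Stochasticity.* It remains to pass from small ranks to a Markov model.

**LEMMA 11 (Hidden states).** *Given a $\xi$-scaffold on $[n]$ with at most $2n$ nodes, one can compute in time $\mathrm{poly}(n/\eta)$ a Markov model on a binary tree, with $(C/\xi)^{Ks}$ or fewer states, whose leaf distribution $\hat\pi$ satisfies $\|\hat\pi-\pi\|\le Cn\xi$.*

PROOF. For each node $B$, let $h_B$ be the statistic returned by FEATURES. At the root use a constant instead, and at singletons use the identity. Write $H_B=h_B(X_B)$, with associated maps $\Sigma_B$, $R_B$ and $\mathsf E_B$.

Consider the following process, run from the root down. Given a value of $H_B$, draw the statistics of all children of $B$ from their true joint conditional law. Let $G_B$ be the resulting stochastic map from values of $H_B$ to $L_B$. Then

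$$G_B\Sigma_B=\Big(\bigotimes_{B'\text{ child of }B}G_{B'}\Sigma_{B'}\Big)\mathsf E_B.$$

So the output law is obtained from $\pi$ by applying all the $\mathsf E_B$, ancestors first. Each is a contraction that moves $\pi$ by at most $C\xi$. By telescoping, the output is within $Cn\xi$ of $\pi$.

In this process every $H_B$ has its true marginal. Estimate the joint law of $H_B$ and its children's statistics to within $\xi$, and use the empirical conditional laws. A coupling from the root down shows that this adds an error $O(n\xi)$.

Finally, give each internal node the tuple of its children's statistics as its state. This is a Markov model on a tree, which can be made binary by inserting identity edges. □

PROOF OF THEOREM 1. Apply Theorem 4 and Lemma 11 with $\xi=\varepsilon/(Cn)$. □

PROOF OF THEOREM 2. Apply Theorem 4 with $\xi=\varepsilon/\Lambda$. For each resolution $ab|cd$, run SEARCH on the resulting scaffold with $r=k$, $Z=\{a,b\}$ and $Z'=\{c,d\}$. List the resolution if some class found contains $Z$ and avoids $Z'$. Lemma 10 gives both properties. Under the last hypothesis only true resolutions are listed, and a binary tree can be computed from its quartets in polynomial time. □

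## 4. Concluding remarks

Several questions remain open.

- Our running time and the accuracy required of the evaluator are quasi-polynomial. Can both be made polynomial? We have not optimized the exponents, but each of our $\log n$ rounds loses at least a polynomial factor.
- The output has more hidden states than the true model. We do not know whether a model with exactly $k$ states can be found efficiently.
- The dependence on $k$ comes in part from a compactness argument. What happens when $k$ grows with $n$?

## APPENDIX: PROOFS OF THE COROLLARIES AND OF THEOREM 3

PROOF OF COROLLARY 1. Pattern probabilities in a tree model are computed by dynamic programming. Conversely, learn an evaluator of accuracy $\varepsilon\exp(-c\log^4n)$ and apply Theorem 1. □

PROOF OF COROLLARY 2. As in [16], let $q(x)=\prod_i\hat\pi(x_i\mid x_1,\dots,x_{i-1})$. Each conditional law is estimated when first needed and then remembered.

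We may imagine that all estimates were drawn in advance. With $\mathrm{poly}(n/\eta)\log(1/\delta)$ queries for each, a union bound shows that all those with a prefix of positive probability are accurate to within $\eta/n$. Then $\|q-\pi\|\le\eta$, and Theorem 1 applies. □

PROOF OF COROLLARY 3. Write $P^e_{ab}=\nu^e_b(1+\theta^e_{ab})$. The joint law is a product of a probability vector $\nu$ at each vertex and a factor $1+\theta^e$ on each edge.

To compute $f_b=\pi(X_i=b\mid x_1,\dots,x_{i-1})$, pass messages towards $i$. Replace the message from an observed leaf $j$ by $1+t_j\theta_{a,x_j}$, with $t_j$ complex and $|t_j|\le2$. A vertex with incoming messages $m_1,m_2$, taken to be 1 if absent, sends

$$m(a)=1+\frac{\sum_b\nu_bm_1(b)m_2(b)\theta_{ab}}{\sum_b\nu_bm_1(b)m_2(b)}.$$

If $m_1$ and $m_2$ are within $1/7$ of 1, their product is within $1/3$ of 1, and so $m$ is again within $1/7$ of 1. Hence $f_b$ is analytic in $(t_j)$ and bounded by 2 on the polydisc.

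By Cauchy's estimates, its Taylor coefficients are at most 2 in modulus, and truncation at total degree $D$ has error at most $2^{1-D}$ at $t_j\equiv1$. Each retained coefficient depends on at most $D$ leaves.

Take $D=O(\log(n/\eta))$. Least squares over the indicators of patterns on $D$ or fewer leaves, with coefficients bounded by $n^{O(D)}$, learns all the $f_b$ to mean error $\eta/(Cn)$ in time $n^{O(D)}\log(1/\delta)$. Clip and normalize the estimates and multiply them. This gives an $\eta$-evaluator. □

PROOF OF THEOREM 3. Let $T\subseteq[m]$ be the unknown parity. States are pairs of bits $(u,x)$. To *refresh* a bit is to replace it by an independent uniform bit.

We begin with a version of the singular model of [17]. Take a path $v_0,\dots,v_{m+1}$ with a uniform state at $v_0$.

- For $1\le i\le m$, the edge into $v_i$ refreshes $x$, and then adds $x$ to $u$ if $i\in T$.
- Each such $v_i$ has a leaf attached by an edge that refreshes $u$.
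- The last edge refreshes $x$ and flips $u$ with probability $\alpha$.

The leaves, including $v_0$ and $v_{m+1}$, show uniform bits $x_1,\dots,x_m,u_0$ and a bit $u_{m+1}$ such that $u_0\oplus u_{m+1}$ is the noisy parity. All other observed bits are independent and uniform. One parity example thus produces one pattern.

Now let $D=\lceil\log_2m\rceil$, and replace every edge by a path of $D$ edges. From each new vertex hang a complete binary tree whose leaves are at distance $D$ from it. The resulting tree has $n=O(m^2\log m)$ leaves and does not depend on $T$.

Choose a rational $\theta$ between $\beta(n)^{1/5}$ and $2\beta(n)^{1/5}$. Each edge of a new path refreshes the designated bit with probability $1-\theta$. The last edge of the path then performs the addition or flip, if there is one. Edges of the hanging trees refresh each of the two bits independently with probability $1-\theta$.

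All matrices are doubly stochastic. Their determinants have absolute value $\theta^2$, $(1-2\alpha)^2\theta^2$ or $\theta^4$, which lie in $(\beta(n),1/2)$ for large $m$.

Except with probability $\mathrm{poly}(m)\theta^D=m^{-\omega(1)}$, every path refreshes its bit, and both bits are refreshed on the way to each leaf of each hanging tree. So the leaf law is within $m^{-\omega(1)}$ of the singular law together with independent hanging trees. A polynomial-time learner cannot tell these apart, and we can simulate the latter from parity examples.

Run the learner with error a small constant multiple of $1-2\alpha$. To predict the parity of $x_1,\dots,x_m$, sample all other observed bits except $u_{m+1}$, choose the value of $u_{m+1}$ that the evaluator prefers, and output $u_0\oplus u_{m+1}$.

A wrong choice makes the evaluator's error on the two patterns at least $1-2\alpha$ times their total probability. The prediction therefore errs with probability at most $1/8$ on a uniform input. Comparing predictions on many random pairs of inputs that differ only in coordinate $i$ reveals whether $i\in T$. □

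## REFERENCES

[1] Agrawal, M., Saha, C. and Saxena, N. (2013). Quasi-polynomial hitting-set for set-depth-Δ formulas. In *Proc. STOC*.

[2] Allman, E. S. and Rhodes, J. A. (2008). Phylogenetic ideals and varieties for the general Markov model. *Adv. in Appl. Math.* **40**.

[3] Anandkumar, A., Chaudhuri, K., Hsu, D., Kakade, S. M., Song, L. and Zhang, T. (2011). Spectral methods for learning multivariate latent tree structure. arXiv:1107.1283.

[4] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**.

[5] Bhargava, V., Dutta, P., Ghosh, S. and Tengse, A. (2024). The complexity of order-finding for ROABPs. Preprint.

[6] Bodlaender, H. L. and Kloks, T. (1996). Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* **21**.

[7] Cadney, J., Huber, M., Linden, N. and Winter, A. (2014). Inequalities for the ranks of multipartite quantum states. *Linear Algebra Appl.* **452**.

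[8] Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Math. Biosci.* **137**.

[9] Choo, D., Dagan, Y., Daskalakis, C. and Kandiros, A.-V. (2022). Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.

[10] Cohen, O. I. (2026). Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807.

[11] Cryan, M., Goldberg, L. A. and Goldberg, P. W. (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.* **31**.

[12] Eriksson, N. (2005). Tree construction using singular value decomposition. In *Algebraic Statistics for Computational Biology*. Cambridge Univ. Press.

[13] Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78**.

[14] Kakade, S. M., Krishnamurthy, A., Mahajan, G. and Zhang, C. (2023). Learning hidden Markov models using conditional samples. In *Proc. COLT*.

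[15] Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. E. and Sellie, L. (1994). On the learnability of discrete distributions. In *Proc. STOC*.

[16] Liu, A. and Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.

[17] Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* **16**.

[18] Oum, S. and Seymour, P. (2006). Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* **96**.
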